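# The convergence time of analog Hopfield networks is doubly exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks with symmetric weights decrease an energy and eventually settle. For binary neurons, the energy also shows that this takes at most exponentially many steps. For analog neurons it gives no such bound, since a trajectory can pass arbitrarily close to a saddle. In this work we determine the worst-case convergence time of analog Hopfield networks with saturated-linear activation, rational weights and parallel updates. For networks described by $M$ bits, it lies between $2^{2^{\Omega(\sqrt M)}}$ and $2^{2^{M^{O(1)}}}$. To our knowledge, the best previous lower bound was singly exponential and no computable upper bound was available. We prove the upper bound by splitting every trajectory into exponentially many linear phases, using the energy far from equilibrium and a Rayleigh quotient close to it. The lower bound comes from a symmetric counter that waits for an analog timer, whose delay keeps doubling. As a consequence, deciding whether a neuron ever fires is EXP-hard and in EXPSPACE. Finally, under the input convention for which asymmetric networks are Turing universal, no fixed symmetric network recognizes parity.

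## 1 Introduction

Hopfield networks are recurrent neural networks with symmetric weights (Hopfield, 1982; 1984). They are the basic example of a model that computes by relaxation: an input is written into the state, an energy decreases, and the answer is read once the state has settled. The running time of such a model is its *convergence time*.

For binary neurons this quantity is well understood. Each effective update releases a definite amount of energy, so the convergence time is at most exponential, and symmetric counters show that it can be exponential (Goles & Olivos, 1981). With analog neurons, an update may release arbitrarily little energy. Šíma et al. (2000) constructed analog networks that converge more slowly than any binary network of the same description length, but their examples are still singly exponential. This leaves a basic question:

- **Q.1** How long can an analog Hopfield network take to converge? Is there any computable bound?

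Without symmetry there is no such bound, since a fixed network with rational weights can simulate a universal Turing machine (Siegelmann & Sontag, 1995). Symmetric networks can do the same when driven by an external oscillator (Šíma et al., 2000). Convergence alone does not show that the oscillator is needed, because a computation might continue at a vanishing amplitude and be amplified only when it halts. We therefore also ask:

- **Q.2** What can analog Hopfield networks compute on their own, given unlimited time and precision?

**Contributions and outline.** We approach both questions by counting the changes between linear regimes, and then bounding how long each regime lasts.

- In Section 4 we prove that every trajectory of an $M$-bit network consists of at most $2^{M^{O(1)}}$ **linear phases**, for any real initial state (Theorem 4.3).
- In Section 5 we answer Q.1. The convergence time is at most doubly exponential (Theorem 5.1), and explicit networks attain doubly exponential time (Theorem 5.2).
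- In Section 6 we address Q.2. We place the prediction problem between EXP and EXPSPACE (Theorem 6.1), and show that fixed networks miss even some regular languages (Corollary 6.2).

## 2 Hopfield networks and their energy

### 2.1 Preliminaries on the model

**Notations and conventions.** Let $\sigma(u)=\min\{1,\max\{0,u\}\}$, applied entrywise. An *analog Hopfield network* consists of a symmetric matrix $W\in\mathbb Q^{n\times n}$ and a bias $b\in\mathbb Q^n$. From $x(0)\in[0,1]^n$ it evolves by

$$u(t)=Wx(t-1)+b,\qquad x(t)=\sigma(u(t)),\qquad t\ge1. \tag{1}$$

Its *size* $M\ge\max\{n,2\}$ is the number of bits needed to list the biases and the nonzero weights. An initial state has *precision* $L\ge1$ if its entries have a common denominator at most $2^L$. Norms are Euclidean.

We call a quantity *moderate* if it is at most $2^{M^{O(1)}}$, with an absolute constant in the exponent. The letter $C\ge1$ denotes a moderate bound that may change from line to line. It never depends on the initial state.

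### 2.2 The energy and the length of a trajectory

The energy of two consecutive states (Marcus & Westervelt, 1989) is

$$\mathcal E(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\langle y,Wx\rangle-\langle b,x+y\rangle .$$

It is symmetric in its arguments, and $x(t+1)$ minimizes $\mathcal E(x(t),\cdot)$ over the cube. We need a quantitative form of the resulting convergence.

**Proposition 2.1.** *Every trajectory of (1) satisfies $\sum_{t\ge1}\|x(t+1)-x(t-1)\|\le C$.*

In particular, the even and odd states have limits $x^\infty_0$ and $x^\infty_1$. For $0\le\varepsilon<1$, we define the **convergence time**

$$T_\varepsilon=\inf\{T:\ \|x(t)-x^\infty_{t\bmod 2}\|\le\varepsilon\ \text{ for all }t\ge T\}.$$

Proposition 2.1 bounds the distance travelled, but it does not bound $T_\varepsilon$. The state may remain almost still for a long time and then move again.

## 3 Convergence and universality: earlier work

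**Convergence time.** The convergence of discrete-time analog Hopfield networks was studied by Marcus & Westervelt (1989) and Koiran (1994). Šíma et al. (2000) showed that binary networks of size $M$ converge in $2^{O(\sqrt M)}$ steps, and gave analog lower bounds of the form $2^{\Omega(g(M))}$ with $g(M)=o(M)$. We refer to Šíma & Orponen (2003a) for a survey. Finite-length arguments based on Łojasiewicz inequalities are standard (Forti & Tesi, 2004; Attouch et al., 2013), and Proposition 2.1 is of this kind. The rates they give apply once the trajectory is close to its final limit.

**Computational power.** Polynomial-size binary Hopfield networks compute exactly PSPACE/poly (Orponen, 1996), and continuous-time symmetric networks can simulate them (Šíma & Orponen, 2003b). These constructions use a symmetric counter as a clock, and geometrically decreasing weights to make connections effectively directed. We use both ideas, together with the clocked simulation of analog networks in Šíma et al. (2000). Our clock must also be able to wait, for which we borrow the handshake of asynchronous circuits (Sutherland, 1989). Without symmetry, reachability is undecidable even for iterated ReLU networks of width four (Bournez et al., 2026).

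**The general strategy.** A trajectory of bounded length can cross a set of activation thresholds many times only if it stays close to all of them. There we centre and normalize the state. We obtain a cone-constrained power iteration (Journée et al., 2010; Deshpande et al., 2014), whose Rayleigh quotient is monotone. We show that the normalized trajectory has moderate length too, in analogy with the gradient conjecture (Kurdyka et al., 2000). Observability then forces one threshold to stop being crossed. For the relation between observability and switching in continuous time, see Çamlıbel et al. (2006).

## 4 Counting linear phases: from the energy to a Rayleigh quotient

In this Section we bound how often the network uses its nonlinearity. Since (1) can have cycles of length two, we treat even and odd times separately.

**Definition 4.1.** An interval $I$ of positive integers is a *linear phase* if, for each neuron $i$ and each parity, the values $u_i(t)$ at times $t\in I$ of that parity all lie in one of the pieces $(-\infty,0]$, $[0,1]$, $[1,\infty)$. A choice of these $2n$ pieces is a *pattern*.

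**The normalized dynamics.** Near an equilibrium, the centred state obeys an equation of the form

$$z(t+1)=P(Bz(t)),\qquad z(0)\in\mathcal K. \tag{2}$$

Here $B$ is symmetric, $\mathcal K$ is a product of sets among $\{0\},\mathbb R,\mathbb R_{\ge0},\mathbb R_{\le0}$, and $P$ is the nearest-point projection onto $\mathcal K$. The thresholds now pass through the origin, so crossings depend only on the direction of $z(t)$.

**Proposition 4.2.** *Let $B$ be symmetric and rational, of dimension at most $2n$ and bit size $M^{O(1)}$. If $z(1)\ne0$ in (2), then $z(t)$ never vanishes. Moreover, $w_t=z(t)/\|z(t)\|$ and $\rho_t=\|z(t+1)\|/\|z(t)\|$ satisfy*

$$\rho_t\ge 1/C\quad(t\ge1),\qquad\qquad \sum_{t\ge1}\|w_{t+1}-w_{t-1}\|\le C .$$

The two length bounds combine to give our main structural result.

**Theorem 4.3.** *For every analog Hopfield network of size $M$ and every $x(0)\in[0,1]^n$, the positive integers can be partitioned into at most $2^{M^{O(1)}}$ linear phases.*

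We make no genericity assumption. Equilibria may lie exactly on thresholds, and they need not be isolated.

## 5 The interplay between time and precision

In this Section we pass from the number of phases to their duration. A state reached at time $s$ has precision at most $L+sM$. This limits how close it can be to a stable subspace without lying on it, and hence how long it can take to escape.

### 5.1 The upper bound

**Theorem 5.1.** *Consider an analog Hopfield network of size $M$ and an initial state of precision $L$. There is a bound $T^*=L\cdot2^{2^{M^{O(1)}}}$ such that:*

1. *$T_\varepsilon\le T^*+2^{M^{O(1)}}\log(1/\varepsilon)$ for all $0<\varepsilon<1$.*
2. *If $T_0$ is finite, then $T_0\le T^*$.*
3. *If $x_i(t)=1$ for some $t\ge1$, then this holds for some $1\le t\le T^*$.*

**The role of symmetry.** Besides providing the energy, symmetry makes the linear part of each phase diagonalizable. A stored number $2^{-a}$ can therefore cause a delay proportional to $a$. It cannot serve as the speed of a drift, which would cause a delay of $2^a$.

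### 5.2 A network that attains doubly exponential time

The proof of Theorem 5.1 allows each of exponentially many phases to multiply the elapsed time. This does happen.

**Theorem 5.2.** *For every $m\ge1$ there is an analog Hopfield network with $7m+24$ neurons and size $O(m^2)$, whose weights are multiples of $1/4$, with the following property. From a binary initial state it reaches a fixed point exactly, and*

$$T_\varepsilon\ge2^{(3^m-1)/2}\qquad\text{for all }0\le\varepsilon<1.$$

The timer consists of two neurons. While one doubles from $2^{-a}$ up to $1$, the other is repeatedly divided by four and reaches at most $2^{-2a}$. They then exchange roles. A counter supplies the energy for exponentially many exchanges and waits for each to finish.

Together, the two theorems answer Q.1. From binary initial states, the largest value of $\log\log T_{1/2}$ among networks of size at most $M$ is $M^{\Theta(1)}$.

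## 6 Consequences for computation: the power of symmetric networks

We say that neuron $i$ *fires* if $x_i(t)=1$ for some $t\ge1$. The problem FIRING asks whether this happens, given a Hopfield network, a rational initial state and $i$. The analogous problem is in PSPACE for binary networks and is undecidable for asymmetric analog networks.

Recall that PosSLP asks whether an integer, given by a straight-line program over $+,-,\times$, is positive. It lies in PSPACE (Allender et al., 2009). Below, oracle queries may be exponentially long.

**Theorem 6.1.** *FIRING is EXP-hard and belongs to $\mathrm{EXP}^{\mathrm{PosSLP}}\subseteq\mathrm{EXPSPACE}$.*

The hardness part essentially combines known counter and simulation techniques. The upper bound rests on Theorems 4.3 and 5.1.

We next fix the network. As in Siegelmann & Sontag (1995), a word $\omega\in\{0,1\}^\ell$ is placed in one neuron as $\nu(\omega)=\sum_j(2\omega_j+1)4^{-j}$, and the other neurons have fixed rational initial values. The word is accepted if a designated neuron fires. Asymmetric networks accept all recursively enumerable languages in this way.

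**Corollary 6.2.** *A fixed analog Hopfield network accepts a word of length $\ell$ within $O(\ell)$ steps or never. The accepted words of length $\ell$ form a union of $\ell^{O(1)}$ lexicographic intervals. The constants depend on the network. In particular, the accepted language is in P and is not parity.*

## 7 Conclusions

**Summary.** Analog Hopfield networks can run for doubly exponential time, and no longer. They pass through only exponentially many linear phases, and the remaining time is spent amplifying small numbers produced earlier. In particular, the oscillator in the universality theorem of Šíma et al. (2000) cannot be removed.

**Limitations and future work.** Our results concern parallel updates, saturated-linear activation and exact arithmetic. Exactness is necessary for the lower bound, since a network rounded to polynomially many bits has only exponentially many states. We have not determined the power of $M$ in the top exponent, nor whether FIRING lies in EXP. It is also open whether the number of phases can be bounded in terms of $n$ alone.

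## References

- E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.*, 2009.
- H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 2013.
- O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
- M. K. Çamlıbel, J.-S. Pang, J. Shen. Conewise linear systems: non-Zenoness and observability. *SIAM J. Control Optim.*, 2006.
- Y. Deshpande, A. Montanari, E. Richard. Cone-constrained principal component analysis. *NeurIPS*, 2014.
- M. Forti, A. Tesi. Absolute stability of analytic neural networks: an approach based on finite trajectory length. *IEEE Trans. Circuits Syst. I*, 2004.
- E. Goles, J. Olivos. The convergence of symmetric threshold automata. *Information and Control*, 1981.
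- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.
- J. J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS*, 1984.
- M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. *JMLR*, 2010.
- P. Koiran. Dynamics of discrete time, continuous state Hopfield networks. *Neural Computation*, 1994.
- K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. Math.*, 2000.
- K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Math. J.*, 1964.
- C. M. Marcus, R. M. Westervelt. Dynamics of iterated-map neural networks. *Phys. Rev. A*, 1989.
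- P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 1996.
- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.
- J. Šíma, P. Orponen. General-purpose computation with neural networks: a survey of complexity theoretic results. *Neural Computation*, 2003a.
- J. Šíma, P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 2003b.
- J. Šíma, P. Orponen, T. Antti-Poika. On the computational complexity of binary and analog symmetric Hopfield nets. *Neural Computation*, 2000.
- I. E. Sutherland. Micropipelines. *Commun. ACM*, 1989.
- M. Waldschmidt. *Diophantine Approximation on Linear Algebraic Groups*. Springer, 2000.

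## Overview of the appendix

- Appendix A collects arithmetic facts and proves Proposition 2.1.
- Appendix B proves Proposition 4.2 and Theorem 4.3.
- Appendix C proves Theorems 5.1 and 5.2.
- Appendix D proves Theorem 6.1 and Corollary 6.2.

## A Preliminaries and proofs of Section 2

### A.1 Rational data

Let $A$ and $c$ be a rational matrix and vector of bit size $M^{O(1)}$. The pseudoinverse of $A$ has bit size $M^{O(1)}$, as do its characteristic and minimal polynomials when $A$ is square. We use the following standard facts.

- **(F1)** If $A$ is symmetric, distinct elements of $\operatorname{spec}(A)\cup\{0,1\}$ differ by at least $1/C$ (root separation; Mahler, 1964). For general $A$, applying this to $A^\top A$ gives $\|w\|\le C\|Aw\|$ whenever $w\perp\ker A$.
- **(F2)** If $Aw=c$ has no solution, then $\|Aw-c\|\ge1/C$ for all $w$. Indeed, the least squared residual is a nonzero rational of bit size $M^{O(1)}$.
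- **(F3)** The distance from $w$ to $\{v:Av\le0\}$ is at most $C\|\max\{Aw,0\}\|$. This is the bound of Hoffman (1952), with the constant estimated through inverses of submatrices (Schrijver, 1986, Chapter 10).
- **(F4)** Let $\lambda$ be an eigenvalue of $A$, and let $R\in\mathbb Q[X]$ have degree at most $n$ and bit size $\beta$. Then $R(\lambda)=0$ or $|R(\lambda)|\ge2^{-\beta M^{O(1)}}$ (Liouville's inequality; Waldschmidt, 2000, Chapter 3).

### A.2 Bounding the length

**Lemma A.1.** *Let $S\subset\mathbb R$ be finite and let $K\ge1$. Suppose that real sequences $h_t,d_t$ satisfy, for all $t\ge1$,*

$$0\le d_t\le K,\qquad h_{t-1}-h_t\ge d_t^2/K,\qquad \operatorname{dist}(h_t,S)\le Kd_t^2 .$$

*Then $\sum_{t\ge1}d_t\le17K^4|S|$.*

*Proof.* Assign each $t$ to a point of $S$ nearest to $h_t$. Let $t_1<t_2<\cdots$ be the times assigned to $\gamma\in S$, and put $e_j=h_{t_j}-\gamma$. Then $|e_j|\le K^3$. Since $h_t$ is non-increasing,

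$$e_{j-1}-e_j\ge d_{t_j}^2/K\ge|e_j|/K^2\qquad(j\ge2).$$

Thus $e_j\le e_{j-1}/(1+K^{-2})$ if $e_j>0$, and $|e_{j-1}|\le(1-K^{-2})|e_j|$ if $e_{j-1}\le0$. Summing two geometric series gives $\sum_j|e_j|^{1/2}\le8K^{7/2}$.

Finally, $d_{t_1}\le K$ and $d_{t_j}\le K^{1/2}(|e_{j-1}|^{1/2}+|e_j|^{1/2})$ for $j\ge2$. Each $\gamma$ therefore contributes at most $17K^4$. ∎

*Proof of Proposition 2.1.* Put $h_t=\mathcal E(x(t),x(t+1))$ and $d_t=\|x(t+1)-x(t-1)\|\le\sqrt n$. By symmetry, $h_{t-1}=\mathcal E(x(t),x(t-1))$. Strong convexity of $\mathcal E(x(t),\cdot)$ then gives $h_{t-1}-h_t\ge d_t^2/2$.

Let $F$ be the face of $[0,1]^{2n}$ containing $(x(t),x(t+1))$ in its relative interior. Let $q_F$ be the restriction of $\mathcal E$ to the affine hull of $F$. At this point, the derivative along a free coordinate of the second argument is zero. Along a free coordinate $i$ of the first argument, it is $u_i(t)-u_i(t+2)$. Hence $\|\nabla q_F\|\le\|W\|d_t$ there.

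If the quadratic $q_F$ has a critical point, with value $\gamma_F$, then (F1) gives $|q_F-\gamma_F|\le C\|\nabla q_F\|^2$. Otherwise $\|\nabla q_F\|\ge1/C$ by (F2). Since $|\mathcal E|\le C$ on the cube, the same inequality then holds on $F$ with $\gamma_F=0$. Lemma A.1 applies to the at most $9^n$ values $\gamma_F$. ∎

## B Proofs of Section 4

### B.1 The normalized dynamics

*Proof of Proposition 4.2.* Let $\mathcal K^\circ=\{p:\langle p,w\rangle\le0\text{ for all }w\in\mathcal K\}$. For every vector $v$, we have $v-Pv\in\mathcal K^\circ$, and $Pv$ agrees with $v$ on the support of $Pv$. Also $\rho_t=\|P(Bw_t)\|\le\|B\|$.

*The lower bound on $\rho_t$.* Suppose that $t\ge1$ and $z(t)\ne0$. Consider the polyhedral cone

$$Z=\{w:\ \operatorname{supp}w\subseteq\operatorname{supp}w_t,\ \ Bw\in\mathcal K^\circ\}.$$

The violation of its coordinatewise constraints by $w_t$ has norm $\|P(Bw_t)\|=\rho_t$. By (F3), some $w\in Z$ satisfies $\|w-w_t\|\le C\rho_t$. On the other hand,

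$$\rho_{t-1}\langle w,w_t\rangle=\langle w,Bw_{t-1}\rangle=\langle Bw,w_{t-1}\rangle\le0,$$

so $\|w-w_t\|\ge1$. Therefore $\rho_t\ge1/C$, and by induction $z(t)$ never vanishes.

*Monotonicity.* Put $d_t=\|w_{t+1}-w_{t-1}\|\le2$. We have $\rho_t=\langle w_{t+1},Bw_t\rangle$ and $Bw_t-\rho_tw_{t+1}\in\mathcal K^\circ$. By symmetry,

$$\rho_{t-1}=\langle w_{t-1},Bw_t\rangle\le\rho_t\langle w_{t-1},w_{t+1}\rangle=\rho_t(1-d_t^2/2).$$

It follows that $\rho_t^2-\rho_{t-1}^2\ge d_t^2/C$. The same identities give $\rho_t-\rho_{t-1}\le\|B\|d_t$.

*Distance to the spectrum.* Let $A$ be the submatrix of $B$ with rows $\operatorname{supp}w_{t+1}$ and columns $\operatorname{supp}w_t$. Restricting vectors to their supports, we have

$$Aw_t=\rho_tw_{t+1},\qquad \|A^\top w_{t+1}-\rho_{t-1}w_t\|\le\|B\|d_t .$$

Thus $\rho_t^2$ is the Rayleigh quotient of $G=A^\top A$ at $w_t$, and $\|Gw_t-\rho_t^2w_t\|\le2\|B\|^2d_t$.

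If $\rho_t^2$ is not an eigenvalue of $G$, it lies between two consecutive eigenvalues $\lambda<\lambda'$. The matrix $(G-\lambda)(G-\lambda')$ is positive semidefinite, and evaluating it at $w_t$ gives

$$(\rho_t^2-\lambda)(\lambda'-\rho_t^2)\le\|Gw_t-\rho_t^2w_t\|^2 .$$

Since $\lambda'-\lambda\ge1/C$ by (F1), we obtain $\operatorname{dist}(\rho_t^2,\operatorname{spec}G)\le Cd_t^2$. There are at most $16^n$ submatrices $A$, so Lemma A.1 applies with $h_t=-\rho_t^2$. ∎

### B.2 Removing one threshold at a time

A *threshold* is a triple $(i,\pi,\theta)$, consisting of a neuron, a parity and a value $\theta\in\{0,1\}$. It is *crossed* on $I$ if $u_i(t)-\theta$ takes both a positive and a negative value at times $t\in I$ of parity $\pi$. An interval is a linear phase exactly when no threshold is crossed on it. In particular, singletons are linear phases.

We repeatedly use the following observation. If $d_t\ge0$ and $\sum_{t\in I}d_t\le C$, then $I$ splits greedily into $O(1+C/\eta)$ intervals $J$, each of which is a singleton or satisfies $\sum_{t\in J}d_t\le\eta$. We call this an *$\eta$-partition*.

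**Lemma B.1.** *Suppose that some threshold is crossed on $I$, and that at most one is crossed for each pair $(i,\pi)$. Then $I$ splits into moderately many intervals, on each of which fewer thresholds are crossed than on $I$.*

*Proof.* On $I$, each pair $(i,\pi)$ is of one of three types:

- *constant*, if no threshold is crossed and the values lie in an outer piece;
- *linear*, if no threshold is crossed and the pair is not constant;
- *switching*, if a threshold is crossed.

Reading subscripts modulo two, we can write

$$x(t)-\theta_t=P_t(u(t)-\theta_t),\qquad t\in I. \tag{3}$$

Here $\theta_\pi\in\{0,1\}^n$, and $P_\pi$ projects onto a product cone $\mathcal K_\pi$. A constant coordinate has factor $\{0\}$, with its output as offset. A linear coordinate has factor $\mathbb R$ and offset $0$. A switching coordinate has its crossed threshold as offset, with factor $\mathbb R_{\ge0}$ for threshold $0$ and $\mathbb R_{\le0}$ for threshold $1$.

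Let $D_\pi$ and $Q_\pi$ be the coordinate projections onto the linear and switching coordinates. Consider the following rational linear system in $\xi_0,\xi_1\in\mathbb R^n$:

$$\xi_\pi-\theta_\pi=D_\pi(W\xi_{1-\pi}+b-\theta_\pi),\qquad Q_\pi(W\xi_{1-\pi}+b-\theta_\pi)=0\qquad(\pi=0,1). \tag{4}$$

It describes a two-cycle lying on all the crossed thresholds. Call $J\subseteq I$ *full* if every threshold crossed on $I$ is also crossed on $J$. We need a partition with no full part.

**Case 1: (4) has no solution.** Take an $\eta$-partition for $d_t=\|x(t+1)-x(t-1)\|$, using Proposition 2.1. Suppose that a part $J$ is full. Along each parity in $J$, every switching coordinate of $u(t)-\theta_t$ changes sign and varies by at most $\|W\|\eta$. Hence

$$\|Q_t(u(t)-\theta_t)\|\le C\eta\qquad(t\in J).$$

Choose $t,t+1\in J$, and substitute $\xi_t=x(t)$ and $\xi_{t+1}=x(t+1)$ into (4). By (3) and $\|u(t+2)-u(t)\|\le\|W\|\eta$, the residual is at most $C\eta$. This contradicts (F2) for a suitable $\eta$ with $1/\eta$ moderate.

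**Case 2: (4) has a solution.** Put $y(t)=x(t)-\xi_t$. Checking the three types of coordinates gives

$$y(t)=P_t(Wy(t-1)),\qquad Q_t(u(t)-\theta_t)=Q_tWy(t-1)\qquad(t\in I).$$

Regard $y(t)$ as a vector in $\mathbb R^n\oplus\mathbb R^n$, supported on block $t\bmod2$. Let $D,Q,P$ act blockwise, and set $\mathcal K=\mathcal K_0\times\mathcal K_1$ and

$$B=(D+Q)\begin{pmatrix}0&W\\W&0\end{pmatrix}(D+Q).$$

With $a=\min I$, we then have $y(a)\in\mathcal K$ and $y(t)=P(By(t-1))$ for all $t\in I$ with $t>a$.

*Removing the unobservable part.* Define

$$V=\{v:\ (\mathrm{Id}-D)B^kv=0\ \text{ for }0\le k<2n\}.$$

This subspace lies in the range of $D$, and it is $B$-invariant by the Cayley–Hamilton theorem. Since $B$ is symmetric, $V^\perp$ is also $B$-invariant. The map $P$ is the identity on linear coordinates. Hence, for $v\in V$ and $w\in V^\perp$, we have $P(v+w)=v+Pw$ and $Pw\in V^\perp$.

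Consequently, the orthogonal projection $z(t)$ of $y(t)$ onto $V^\perp$ lies in $\mathcal K$, follows (2), and satisfies $QBz(t)=QBy(t)$. We extend $z$ beyond $I$ by (2), and split off $a$ and $a+1$ as singletons.

If $z(a+1)=0$, no threshold is crossed on the rest of $I$. Otherwise Proposition 4.2 applies from time $a$. We take an $\eta$-partition of the rest of $I$ for $d_t=\|w_{t+1}-w_{t-1}\|$, and split each part with fewer than $2n$ elements into singletons.

*No part is full.* Suppose that a part $J$ is full. The vector $QBw_{t-1}$ is supported on block $t\bmod2$, where it is a positive multiple of $Q_t(u(t)-\theta_t)$. Along each parity in $J$, each of its switching coordinates in that block changes sign and varies by at most $\|B\|\eta$. Thus $\|QBw_{t-1}\|\le C\eta$ for $t\in J$.

On the range of $B$, the map $P$ changes only switching coordinates. Using also $\rho_{t-1}\ge1/C$, we get

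$$\|Bw_{t-1}-\rho_{t-1}w_t\|\le C\eta,\qquad\|(\mathrm{Id}-D)w_t\|\le C\eta\qquad(t\in J).$$

Let $s=\min J$. Since $\max\{1,\|B\|\}^{2n}$ is moderate, iterating the first inequality gives

$$\|B^kw_s-\rho_s\cdots\rho_{s+k-1}w_{s+k}\|\le C\eta\qquad(0\le k<2n).$$

The second inequality then gives $\|(\mathrm{Id}-D)B^kw_s\|\le C\eta$ for these $k$. But $w_s$ is a unit vector orthogonal to $V$. Applying (F1) to the stacked matrices $(\mathrm{Id}-D)B^k$ yields $1\le C\eta$, which is false for a suitable $\eta$ with $1/\eta$ moderate. ∎

*Proof of Theorem 4.3.* Start with an $\eta$-partition for $d_t=\|x(t+1)-x(t-1)\|$ and $\eta=1/(1+\|W\|)$. On each part, $u_i$ varies by less than $1$ along each parity, so no pair $(i,\pi)$ crosses both thresholds. Now apply Lemma B.1 recursively. The recursion has depth at most $2n$, and at every depth the constants depend only on $M$. We obtain at most $C^{2n+1}=2^{M^{O(1)}}$ linear phases. ∎

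## C Proofs of Section 5

### C.1 The duration of a phase

Fix a time $s\ge1$ and a pattern whose pieces contain $u(s)$. The pattern defines an affine recursion

$$\tilde u(t)=W\tilde x(t-1)+b,\qquad \tilde x(t)=D_t\tilde u(t)+c_t,\qquad\tilde x(s)=x(s),$$

with two-periodic diagonal $0/1$ matrices $D_t$ and binary vectors $c_t$. It agrees with (1) for as long as the pattern is valid.

**Lemma C.1.** *For $t\ge s+C(L+s)$, the sign in $\{-,0,+\}$ of each $\tilde u_i(t)-\theta$, with $\theta\in\{0,1\}$, depends only on the parity of $t$.*

*Proof.* The vectors $v_k=D_s\tilde x(s+2k)$ satisfy $v_{k+1}=Gv_k+g$, where

$$G=D_sWD_{s+1}WD_s$$

is symmetric and positive semidefinite. Both $G$ and $g$ have bit size $M^{O(1)}$. The vector $v_0\in[0,1]^n$ has precision at most $\beta=L+sM$.

Let $\Pi_\lambda$ be the spectral projections of $G$, with $\Pi_1=0$ if $1$ is not an eigenvalue. Put $v^*=(\mathrm{Id}-G)^+g$. Then

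$$v_k=v^*+k\,\Pi_1g+G^k(v_0-v^*). \tag{5}$$

For $j\in\{1,2\}$, the number $a_k=\tilde u_i(s+2k+j)-\theta$ is an affine function of $v_k$, with coefficients of bit size $M^{O(1)}$. Therefore

$$a_k=\alpha k+\alpha_1+\sum_{\lambda\in\operatorname{spec}G\setminus\{0,1\}}\alpha_\lambda\lambda^k\qquad(k\ge1), \tag{6}$$

and all coefficients have absolute value at most $C$. We bound the nonzero ones from below.

- The drift $\alpha$ is a rational of bit size $M^{O(1)}$, because it does not involve $v_0$. Hence $\alpha=0$ or $|\alpha|\ge1/C$.
- The constant $\alpha_1$ is a rational of bit size $\beta M^{O(1)}$.
- Let $p$ be the minimal polynomial of $G$, and let $p_\lambda(X)=p(X)/(X-\lambda)$. Then $\Pi_\lambda=p_\lambda(G)/p'(\lambda)$. Thus $\alpha_\lambda=R(\lambda)/p'(\lambda)$ for a rational polynomial $R$ of degree less than $n$ and bit size $\beta M^{O(1)}$.

By (F4), every nonzero coefficient has absolute value at least $2^{-\beta M^{O(1)}}$.

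If all coefficients vanish, there is nothing to prove. Otherwise consider the asymptotically largest nonzero term of (6). If it is $\alpha k$, the other terms are bounded by $C$, so it determines the sign after moderately many steps. In every other case, (F1) bounds the ratio of any other term to this one by $2^{\beta M^{O(1)}}k(1-1/C)^k$. It then determines the sign for all $k\ge C\beta$, after enlarging $C$. ∎

*Proof of Theorem 5.1.* Partition time greedily into maximal linear phases. Subintervals of phases are phases, so this partition has at most $C$ parts by Theorem 4.3.

Let $[s,s'-1]$ be a finite part, and use its pattern above. Then $u(t)=\tilde u(t)$ for $s<t\le s'$. If $s'-2$ were beyond the bound of Lemma C.1, then $u(s')$ would lie in the same pieces as $u(s'-2)$, contradicting maximality. Hence $s'+L\le C(s+L)$. The last phase therefore starts at a time $s_*\le(L+1)C^C$.

On the last phase, (5) is bounded. Its drift and its components with $\lambda>1$ must vanish. By (F1), the state is within $C(1-1/C)^k$ of its limit at times $s_*+2k$ and $s_*+2k+1$. This proves (1).

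If $T_0$ is finite, the components with $0<\lambda<1$ vanish too. Then $T_0\le s_*+2$, which proves (2). Statement (3) follows from Lemma C.1 at $s=s_*$, since $x_i(t)=1$ is equivalent to $u_i(t)\ge1$. ∎

### C.2 A symmetric clock that waits

A *program* consists of an initial vector $y(0)\in[0,1]^d$ and rational $d\times d$ matrices $\Lambda_k,A_k$, indexed modulo six. Each $\Lambda_k$ is diagonal, with first entry at least $1$.

A *run* proceeds in rounds $c=0,1,\dots$. In round $c$ we repeat $y\leftarrow\sigma(\Lambda_cy)$ at least until $y_1=1$. We then start the next round with $y\leftarrow\sigma(A_cy)$. The program is *admissible* if, in every run, $y_1$ avoids $(1/2,1)$ and the repetition in each round eventually makes $y_1=1$.

**Lemma C.2.** *Fix an admissible program. For every $m\ge1$ there is a Hopfield network with $7m+6d+12$ neurons and size $O(m^2)$ that executes a run with rounds $0,\dots,3^m$, the last of which continues forever. During round $c$, the vector $y$ is held in layer $c\bmod6$, and the other five layers are zero.*

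*Proof.* We describe the network and then verify its behaviour by induction on time. Every link below has the same weight in both directions.

**The clock.** Each level $j=1,\dots,m$ is a path of four *buffers* $p$ and three *latches* $l$:

$$p_0^j-l_1^j-p_1^j-l_2^j-p_2^j-l_3^j-p_3^j .$$

Its six links have weights $2^{7j-1}\Omega,\dots,2^{7j-6}\Omega$, in this order, where $\Omega$ is chosen below. Write $X_i^j$ for the weight between $p_{i-1}^j$ and $l_i^j$. Put $Y_j=2^{7j-7}\Omega$ and $(s_1,s_2,s_3)=(1,-1,1)$.

For $j\ge2$, the latch $l_i^j$ also has:

- a link of weight $s_iY_j$ to $p_0^{j-1}$;
- a link of weight $-s_i$ to $p_3^{j-1}$;
- a self-weight $X_i^j/2-Y_j$.

For $j=1$, its self-weight is $X_i^1/2+1$.

Write $\bar x=2x-1$. We choose the biases so that the input to each clock neuron is

$$\tfrac12+\tfrac12\sum_{\text{clock neurons }x}(\text{weight})\,\bar x+\sum_{\text{other neurons }x}(\text{weight})\,x. \tag{7}$$

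The only exception is $p_0^m$, which is held at $1$ by a large bias.

Let $J(0),\dots,J(5)$ be $000,100,110,111,011,001$, extended periodically. Note that

$$J_1(c)-J_2(c)+J_3(c)=c\bmod2,\qquad J_3(c)=\lfloor c/3\rfloor\bmod2 .$$

**The layers.** For each $k$ modulo six, add a layer $y^k\in[0,1]^d$, a *gate* $g_k$ and a *detector* $f_k$. With $e_1$ the first basis vector, their inputs are

$$\begin{aligned}
y^k:&\quad \Lambda_ky^k+A_{k-1}y^{k-1}+A_k^\top y^{k+1}+8f_ke_1-\Theta(1-g_k)\mathbf 1,\\
g_k:&\quad \Gamma\Big(\sum_{i=1}^3\bar J_i(k)\,\bar p_i^1-2\Big)+\Theta\sum_{i=1}^dy_i^k,\\
f_k:&\quad 8y_1^k-6\pm l^1_{(k\bmod3)+1}.
\end{aligned}$$

The last sign is $+$ for $k=0,1,2$ and $-$ for $k=3,4,5$. The reverse links into the clock form the last sum in (7), so the weight matrix is symmetric.

Choose an integer $\Theta\ge8$ large enough that $g_k=0$ forces layer $k$ to zero. Set $\Gamma=\Theta d+1$ and $\Omega=32\Gamma$. There are $O(m)$ nonzero weights and biases, each of $O(m)$ bits.

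Initially $p_0^m=g_0=1$ and $y^0=y(0)$. All other neurons are zero.

**The invariant.** Let $c_j(t)$ count the latch flips at level $j$ up to time $t$. Set $c_j(t)=0$ for $t\le0$ and $j\le m$, and set $c_{m+1}\equiv1$. We claim that at every time $t$:

- (a) $(l_1^j,l_2^j,l_3^j)=J(c_j(t))$, $\ (p_1^j,p_2^j,p_3^j)=J(c_j(t-1))$, and $p_0^j=c_{j+1}(t-1)\bmod2$.
- (b) $3c_{j+1}(t)-3\le c_j(t-1)\le c_j(t)\le3c_{j+1}(t-1)$. Each counter increases by at most one per step, and never in two consecutive steps.
- (c) The gate with index $c_1(t-2)$ equals $1$ and the others equal $0$. Only the layer with index $c_1(t-3)$ can be nonzero.
- (d) For $t\ge1$, $f_k(t)$ is the indicator of $y_1^k(t-1)=1$.
- (e) Up to time $t$, the contents of the layer in (c) form a run, whose current round is $c_1(t-3)$.

These statements hold at $t=0$. Assume that they hold up to time $t$.

*Buffers, gates and detectors.* For $i\ge1$, the link from $l_i^j$ to $p_i^j$ exceeds all other clock links of that buffer together by at least $\Omega-3$. Gates contribute at most $12\Gamma$ in absolute value to (7). Since $(\Omega-3)/2-12\Gamma\ge1/2$, the buffer copies $l_i^j$.

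Likewise, for $j<m$, the input of $p_0^j$ is dominated by the term with $Y_{j+1}\sum_is_i\bar l_i^{j+1}=\pm Y_{j+1}$. So $p_0^j$ copies $c_{j+1}(t)\bmod2$.

The input of $g_k$ is at least $\Gamma$ if $(p_1^1,p_2^1,p_3^1)=J(k)$, and at most $-\Gamma+\Theta d<0$ otherwise. The input of $f_k$ is at least $1$ if $y_1^k=1$, and negative if $y_1^k\le1/2$. By admissibility these are the only cases. This proves (c), (d) and the buffer part of (a) at time $t+1$.

*Latches.* Call $l_i^j$ *armed* if it differs from $p_{i-1}^j$. Write $X=X_i^j$. If the latch is not armed and $j\ge2$, then the clock sum in (7), multiplied by $\bar l_i^j$, is at least

$$X+(X/2-Y_j)-X/2-Y_j-1\ge X/2-1\ge1,$$

because $Y_j\le X/4$. For $j=1$ this product is at least $X+1$, while the detectors contribute at most $1$ in absolute value. So an unarmed latch keeps its value.

Put $c=c_j(t)$ and $r=c_{j+1}(t-1)$. By (b), $3r-3\le c_j(t-1)\le c\le3r$. From the list $J$, we see that:

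- $l_1^j$ is armed exactly when $c=3r-3$, which forces $c_j(t-1)=c$;
- for $i=2,3$, the latch $l_i^j$ is armed exactly when $c_j(t-1)=c\equiv i-1\pmod3$.

Thus level $j$ has an armed latch exactly when

$$c_j(t-1)=c_j(t)<3c_{j+1}(t-1). \tag{8}$$

This latch is unique, and flipping it turns $J(c)$ into $J(c+1)$. For an armed latch, (a) gives $\bar p_{i-1}^j=-\bar l_i^j$ and $\bar p_i^j=\bar l_i^j$. If $j\ge2$, it also gives $s_i\bar p_0^{j-1}=\bar l_i^j$. The large terms in (7) therefore cancel exactly.

For $j\ge2$, the remaining input is $\frac12-\frac12s_i\bar p_3^{j-1}$. The latch flips exactly when $p_3^{j-1}=c\bmod2$. By (b), $3c-3\le c_{j-1}(t-1)\le3c$, so this condition is equivalent to

$$c_{j-1}(t-1)=3c_j(t). \tag{9}$$

For $j=1$, the remaining input is $l_i^1+f_{i-1}-f_{i+2}$. By (b), $c_1(t-4)\in\{c-2,c-1,c\}$, so $f_{c+3}(t)=0$. The latch flips exactly when $f_c(t)=1$. This says that round $c$ was in progress at time $t-1$, with $y_1=1$.

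In all cases the new value is binary, which completes (a). At time $t+1$, condition (9) preserves the leftmost inequality of (b), and condition (8) gives the rest of (b).

*Layers.* Let $k=c_1(t-3)$, and let $y$ be the content of that layer at time $t$.

If $c_1(t-2)=k$, the new content is $\sigma(\Lambda_ky+8f_k(t)e_1)$. The detector term has no effect, since $f_k(t)=1$ implies that $y_1$ has already reached $1$ in this round, and $(\Lambda_k)_{11}\ge1$.

If $c_1(t-2)=k+1$, then $y_1$ has reached $1$ by the rule for level one. Also $f_{k+1}(t)=0$ by (c) and (d). So layer $k+1$ receives $\sigma(A_ky)$. This proves (e) and completes the induction.

**Termination.** By (b), the counters are bounded and hence eventually constant. If their final values had $c_1<3c_2$, a latch at level one would stay armed, and admissibility would make it flip. So $c_1=3c_2$. Conditions (8) and (9) then give $c_j=3c_{j+1}$ for $j=2,\dots,m$ in turn. Hence $c_1=3^m$. ∎

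### C.3 The timer

*Proof of Theorem 5.2.* Take $d=2$ and $y(0)=(1,1)$, and set

$$(\Lambda_k,A_k)=\begin{cases}\big(\operatorname{diag}(2,\tfrac14),\ \mathrm{Id}\big)&k\text{ even},\\[2pt] \Big(\mathrm{Id},\ \begin{pmatrix}0&1\\1&0\end{pmatrix}\Big)&k\text{ odd}.\end{cases}$$

Both coordinates are always powers of two, and odd rounds start with $y_1=1$. The program is therefore admissible. Lemma C.2 gives a network with $7m+24$ neurons and a binary initial state, whose weights are multiples of $1/4$.

Round $2c$ starts from $(2^{-a_c},1)$ for some integer $a_c\ge0$. It applies $\Lambda_0$ at least $a_c$ times, so $a_{c+1}\ge2a_c$. Round $0$ lasts at least until time $3$, so $a_1\ge2$. Thus $a_c\ge2^c$ for $c\ge1$.

The last latch flip at level one occurs after $y_1$ reaches $1$ in round $3^m-1$. This is later than time $2^{(3^m-1)/2}$, which gives the bound on $T_\varepsilon$. The final round is odd and leaves $y$ unchanged, so the network reaches a fixed point. ∎

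## D Proofs of Section 6

*Proof of Theorem 6.1.* **Hardness.** We use the following consequence of Siegelmann & Sontag (1995). Every Turing machine is simulated, with polynomial slowdown, by a fixed rational network $x'\leftarrow\sigma(W'x'+b')$, not necessarily symmetric. The input $\omega$ is given through $\nu(\omega)$, and one neuron equals $0$ until the machine accepts and $1$ afterwards.

Apply Lemma C.2 with

$$y=(1,x'),\qquad\Lambda_k=\mathrm{Id},\qquad A_k=\begin{pmatrix}1&0\\b'&W'\end{pmatrix}.$$

This program is admissible, and each round performs one step of the simulated network. For an exponential-time machine, $m=|\omega|^{O(1)}$ suffices, and the network can be written down in polynomial time. The copy of the accepting neuron in layer $0$ fires exactly when $\omega$ is accepted.

**Upper bound.** By Theorem 5.1 it suffices to follow the trajectory up to $T^*$, a number with exponentially many bits. We do so with exponentially many arithmetic operations and comparisons.

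Suppose that a greedy phase starts at time $s$, and that $u(s)$ is known. For each of the at most $9^n$ patterns compatible with $u(s)$, we determine the signs of all the sequences $a_k$ in (6) for $k\le T^*$. This tells us how long each pattern remains valid. The longest one gives the greedy phase, and its signs tell us whether the neuron fires during that phase. Repeated squaring then gives the state at the start of the next phase. By Theorem 4.3, there are exponentially many phases.

It remains to determine the signs. We compute $a_0$ directly. Let $\mu_1,\dots,\mu_r$ list the positive eigenvalues of $G$ in increasing order, followed by $1,1$. Define

$$F_0(k)=a_k,\qquad F_j(k)=F_{j-1}(k+1)-\mu_jF_{j-1}(k).$$

By (6), $F_r(k)=0$ for $k\ge1$. On any interval where $F_j$ has constant sign, $\mu_j^{-k}F_{j-1}(k)$ is monotone. Binary search therefore splits that interval into at most three parts on which $F_{j-1}$ has constant sign. Descending from $j=r$ produces at most $3^{n+2}$ intervals and uses exponentially many sign evaluations.

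To evaluate the sign of $F_j(k)$, first compute $a_k,\dots,a_{k+j}$ by repeated squaring. Each possible sign is then expressed by an existential sentence over the reals. Its $n$ variables are the ordered eigenvalues of $G$, constrained by the coefficients of the characteristic polynomial. It involves $O(n)$ polynomials of degree $O(n)$. Such a sentence can be decided with $n^{O(n)}$ arithmetic operations and comparisons on its coefficients (Renegar, 1992).

All numbers computed are rational. We store their numerators and denominators as straight-line programs of exponential size, so each comparison reduces to PosSLP. Since PosSLP is in PSPACE, the whole computation also fits in exponential space. ∎

*Proof of Corollary 6.2.* The network is fixed and $L=O(\ell)$. By Theorem 5.1, acceptance occurs by a time $T=O(\ell)$ if it occurs at all. States up to that time have $O(\ell)$ bits, so direct simulation takes polynomial time.

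By Theorem 4.3, the trajectory up to its firing time has at most $K$ linear phases, where $K$ depends only on the network. Record their endpoints and patterns, including the firing time. There are $O((9^nT)^K)=\ell^{O(1)}$ possible records.

For a fixed record, every state is an affine function of the input value $\nu$. Following the record and firing at its end are linear inequalities in $\nu$, so they define an interval. Since $\nu(\omega)$ is increasing in the lexicographic order, the accepted words of length $\ell$ form $\ell^{O(1)}$ lexicographic intervals.

No three consecutive words have the same parity. The words of a given parity therefore require at least $2^{\ell-2}$ intervals, which exceeds this bound for large $\ell$. ∎
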